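# Minimum Permutation Complexity Bound on Out-Sample Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation complexity bounds the out-sample error by how well a hypothesis set fits randomly permuted labels. We ask what remains true if the permutation is instead chosen, after seeing the data, to make the fit as poor as possible. If $\mathcal M$ is the smallest correlation obtainable this way, we prove that the generalization error is uniformly at most $\sqrt{\frac12\mathcal M\ln(1/\mathcal M)}$, up to a lower order term and a confidence term. The constant $\frac12$ is optimal. For bounded real valued hypotheses, the optimal order is $1/\sqrt{\ln(1/\mathcal M)}$.

## 1 Introduction

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be drawn *iid* from a distribution on $\mathcal X\times\{\pm1\}$, and let $\mathcal H$ be a set of hypotheses $h:\mathcal X\to\{\pm1\}$.[1] Write $e_{\rm in}(h)=\frac1{2n}\sum_i(1-y_ih(\mathbf x_i))$ and $e_{\rm out}(h)=\frac12\mathbb E[1-yh(\mathbf x)]$. We are interested in
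$$\Gamma=\sup_{h\in\mathcal H}|e_{\rm out}(h)-e_{\rm in}(h)|.$$
The *score* of a permutation $\boldsymbol\pi$ of $\{1,\dots,n\}$ is
$$\mathcal P^{\boldsymbol\pi}=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^ny_{\pi_i}h(\mathbf x_i)\Big|.$$
Its average over $\boldsymbol\pi$ is the permutation complexity of Magdon-Ismail (2010). In that paper, the score of one uniformly random permutation bounds $e_{\rm out}-e_{\rm in}$, up to $O((\frac1n\ln\frac1\delta)^{1/2})$.

Anyone with the data can check a reported score by empirical risk minimization, but they cannot check that the permutation was random. Does a small score mean anything if the permutation was hand-picked? The extreme case is the *minimum permutation complexity*,
$$\mathcal M=\mathcal M_{\mathcal H}(n,D)=\min_{\boldsymbol\pi}\mathcal P^{\boldsymbol\pi}.$$

One might expect the answer to be no. Suppose that every input appears exactly twice, the labels are fair coins, and $\mathcal H$ contains all functions. A permutation can give opposite labels to the two copies of almost every input, so $\mathcal M$ is typically $O(n^{-1/2})$, although $\mathcal H$ overfits badly. Our main result is that nothing like this happens with *iid* data.

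**Theorem 1** *For an absolute constant $c\le47$, with probability at least $1-\delta$,*
$$\Gamma\le\sqrt{\frac{\mathcal M}2\ln\frac1{\mathcal M}}+c\sqrt{\mathcal M+\frac1n\ln\frac2\delta}.$$
*On the same event, the bound holds with $\mathcal P^{\boldsymbol\pi}$ in place of $\mathcal M$, for all $\boldsymbol\pi$ simultaneously.*

No assumption is made on the VC-dimension or on the distribution. The proof uses a parity obstruction. A small score forces the product $\prod_iy_ih(\mathbf x_i)$ to agree on $\mathcal H$ with a polynomial of low degree. If this holds for many subsets of a long ghost sample, a dimension count shows that $\mathcal H$ has a small cover (Sections 2.1 and 2.2).

The square root, the logarithm and the factor $\frac12$ are all needed, even for the hypothesis $g$ which minimizes $e_{\rm in}$.

**Theorem 2** *There is an absolute constant $C$ such that for every sufficiently small $\mu>0$ there are finite hypothesis sets $\mathcal H_n$ and distributions $p_n$ for which, with probability tending to $1$ as $n\to\infty$,*
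$$\mathcal M\le\mu\qquad\text{and}\qquad e_{\rm out}(g)-e_{\rm in}(g)\ge\sqrt{\frac\mu2\ln\frac1\mu}-C\sqrt\mu.$$

Thus the best nondecreasing penalty that can be attached to a hand-picked score $\mu$ is $\sqrt{\frac12\mu\ln(1/\mu)}+O(\sqrt\mu)$.

All our definitions also make sense for $h:\mathcal X\to[-1,1]$. The errors are then those of the randomized classifier which outputs $+1$ with probability $(1+h(\mathbf x))/2$. Parity is no longer available. A bound still holds, but it requires an exponentially smaller score.

**Theorem 3** *For hypotheses with values in $[-1,1]$, there are absolute constants $C,c>0$ such that:*

*(a) With probability at least $1-\delta$,*
$$\Gamma\le\frac C{\sqrt{\ln(2/\mathcal M)}}+C\sqrt{\frac1n\ln\frac{2n}\delta}.$$

*(b) For every sufficiently small $\mu>0$ there are finite $\mathcal H_n$ and distributions $p_n$ for which, with probability tending to $1$, $\mathcal M\le\mu$ and $e_{\rm out}(g)-e_{\rm in}(g)\ge c/\sqrt{\ln(1/\mu)}$.*

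The upper bounds only use the fact that $(y_{\pi_i})$ is a sign vector. They therefore hold with $\mathcal M$ replaced by the normalized *combinatorial discrepancy* of the sample, $\min_{\mathbf s\in\{\pm1\}^n}\sup_h|\frac1n\sum_is_ih(\mathbf x_i)|$. This is the Rademacher complexity with a minimum in place of the expectation. In particular, taking $y\equiv1$, a bounded class obeys the uniform law of large numbers if and only if this quantity tends to zero in probability. (The "only if" part is classical desymmetrization.)

**Open Questions.** We have not determined the best constant in Theorem 3, nor optimized $c$ in Theorem 1. What is the optimal penalty when $\mathcal M$ is not small? If the hypotheses take $q$ equally spaced values, how does the answer pass from Theorem 1 to Theorem 3 as $q$ grows?

### 1.1 Related Work

(i) *Data dependent bounds.* Rademacher penalties (Koltchinskii, 2001; Bartlett and Mendelson, 2002), the maximum discrepancy (Bartlett *et al.*, 2002) and permutation penalties (Magdon-Ismail, 2010; Tolstikhin *et al.*, 2015) all use signs chosen without looking at the inputs. A union bound lets one keep the best of $K$ random draws at a cost of order $\sqrt{(\ln K)/n}$, which is vacuous for an exhaustive search. Our use of a ghost sample follows the luckiness framework of Shawe-Taylor *et al.* (1998). The long ghost sample goes back to Devroye (1982).

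(ii) *Discrepancy.* The best signs can be much better than random ones. See Matoušek *et al.* (1993) for VC classes, Karnin and Liberty (2019) for coresets, and Mendelson (2011), who studies the discrepancy of a random sample and is the closest in subject to this work. The converse results we know of assume that *every* subset, or every small subset, can be balanced, and apply this to a shattered set (Talagrand, 1992; Mendelson and Vershynin, 2002). The lower bound of Mendelson (2011) likewise concerns hereditary discrepancy. Such arguments do not apply to one balanced sample, because the other points may cancel a shattered subset. We are not aware of an earlier distribution-free bound on $\Gamma$ in terms of the discrepancy of the observed sample alone.

(iii) *Restricted intersections.* Lemma 2 uses the polynomial method (Frankl and Wilson, 1981; Smolensky, 1987). Its closest relative is the bound of Sgall (1999) on the product of the sizes of two set families with few cross-intersection sizes; see also Keevash and Sudakov (2005) and Rao and Yehudayoff (2018). In our setting each set carries its own signs, and the sharp constant requires sets much smaller than the ground set.

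(iv) *Tools for real values.* The binary expansion in Lemma 8 adapts the rounding argument of Lovász *et al.* (1986), and we combine it with a small ball inequality of Latała and Oleszkiewicz (2005). Lemma 9 is a known fact about number partitioning (Karmarkar *et al.*, 1986, for the median; Lueker, 1998, for the mean). We include a short Fourier proof for completeness.

## 2 Minimum Permutation Complexity Uniform Bound

We first prove Theorem 1. We will need the following fact about sampling without replacement.

**Lemma 1 (Hoeffding (1963))** *Let $X$ and $X'$ be sums of $n$ draws from a finite list of numbers, without and with replacement respectively. Then $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for every convex $\phi:\mathbb R\to\mathbb R$. If the numbers lie in an interval of length $1$, then $\mathbb P[|X-\mathbb EX|>nt]\le2e^{-2nt^2}$.*

### 2.1 Balanced Sets

Fix $F\subseteq[-1,1]^N$. Call $S\subseteq\{1,\dots,N\}$ *$k$-balanced* if there are signs $(s_i)_{i\in S}$ with $|\sum_{i\in S}s_if_i|\le k$ for every $f\in F$.

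For the rest of this subsection, $F\subseteq\{\pm1\}^N$ and $0\le k\le N$ is an integer. Let
$$\chi_S(f)=\prod_{i\in S}f_i,\qquad B=B(N,k)=\sum_{j=0}^k\binom Nj\le\Big(\frac{eN}k\Big)^k.$$

**Lemma 2** *Let $S$ be a random set with any distribution, and let $F_0\subseteq F$. Let $\Sigma$ be the matrix with entries $\mathbb E[\chi_S(f)\chi_S(f')]$, for $f,f'\in F_0$. Then*
$$\mathbb P[S\text{ is }k\text{-balanced}]\cdot|F_0|\le B\,\|\Sigma\|_{\rm op}.$$

**Proof:** Let $V\subseteq\mathbb R^{F_0}$ consist of the restrictions to $F_0$ of the polynomials of degree at most $k$. Since $f_i^2=1$, we have $\dim V\le B$.

Suppose that $S$ is $k$-balanced with signs $s_i$. The number of $i\in S$ with $s_if_i=-1$ is
$$u(f)=\tfrac12\Big(|S|-\sum_{i\in S}s_if_i\Big).$$
This is an affine function of $f$. On $F$ it takes integer values in an interval of length $k$, so it takes at most $k+1$ values. By interpolation, $(-1)^{u(f)}$ agrees on $F$ with a polynomial of degree at most $k$ in $u(f)$. Since $\chi_S(f)=(-1)^{u(f)}\prod_{i\in S}s_i$, the vector $\chi_S\in\mathbb R^{F_0}$ lies in $V$.

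Let $Q$ be the orthogonal projection onto $V$. For balanced $S$ we have $\|Q\chi_S\|_2^2=|F_0|$. The left side of the claim is therefore at most $\mathbb E\|Q\chi_S\|_2^2=\operatorname{tr}(Q\Sigma)\le B\|\Sigma\|_{\rm op}$. ∎

To use Lemma 2 we need $\Sigma$ to be close to diagonal. Let $d(f,f')$ be the Hamming distance from $f$ to the nearer of $f'$ and $-f'$, divided by $N$.

**Lemma 3** *If $N\ge4n$ and $S$ is a uniformly random $n$-set, then $|\mathbb E[\chi_S(f)\chi_S(f')]|\le e^{-nd(f,f')/3}$.*

**Proof:** Put $z_i=f_if_i'$ and $d=d(f,f')$. Let $J$ be the smaller of the sets $\{i:z_i=1\}$ and $\{i:z_i=-1\}$, so $|J|=dN\le N/2$. Generate $S$ by drawing $i_1,\dots,i_n,j_1,\dots,j_n$ without replacement and keeping one index from each pair $(i_l,j_l)$ by a fair coin.

Given the pairs, the mean of $\chi_S(z)$ is $\prod_l\frac12(z_{i_l}+z_{j_l})$. This has absolute value at most $1$, and it vanishes unless $j_l\in J$ whenever $i_l\in J$. Given $i_1,\dots,i_n$, of which $\kappa$ lie in $J$, that event has probability at most $(|J|/(N-n))^\kappa\le(2/3)^\kappa$. By Lemma 1, $\mathbb E(2/3)^\kappa\le(1-d/3)^n\le e^{-nd/3}$. ∎

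**Lemma 4** *Let $N\ge4n$, and suppose that at least a fraction $\eta>0$ of the $n$-sets are $k$-balanced. Put $\rho=\frac3n\ln\frac{2B}\eta$. There is $F_0\subseteq F$ with $|F_0|\le2B/\eta$ such that every $f\in F$ has $d(f,f')<\rho$ for some $f'\in F_0$.*

**Proof:** Let $F_0$ be a maximal subset of $F$ whose pairwise distances are at least $\rho$. Maximality gives the covering property. By Lemma 3, the absolute row sums of $\Sigma$ are at most $1+|F_0|\eta/(2B)$, and so is $\|\Sigma\|_{\rm op}$. Lemma 2 now gives $\eta|F_0|\le B+\frac12\eta|F_0|$. ∎

### 2.2 Bounding the Out-Sample Error

Extend $D$ by a ghost sample to $N$ *iid* points $T$, and take
$$F=\{(y_ih(\mathbf x_i))_{i=1}^N:h\in\mathcal H\}.$$
Say that $D$ is $k$-balanced if $\{1,\dots,n\}$ is. The signs $s_i=y_{\pi_i}y_i$ show that $D$ is $n\mathcal P^{\boldsymbol\pi}$-balanced for every $\boldsymbol\pi$.

The points of $T$ are exchangeable. So, in the expectation of any quantity which is unchanged by renumbering the points, we may replace $\{1,\dots,n\}$ by a uniformly random $n$-set $S$, independent of $T$.

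**Theorem 4** *Fix integers $0\le k\le n$ and $L\ge4$, and let $0<\eta<1$. Put $B=B(Ln,k)$ and $t=\sqrt{\frac1{2n}\ln\frac{4B}{\eta^2}}$. Then*
$$\mathbb P\Big[D\text{ is }k\text{-balanced and }\ \Gamma>\frac L{L-1}(t+6Lt^2)+\frac1{\sqrt{6n}}\Big]\le2\eta.$$

Theorem 1 will follow from a union bound over $k$.

#### 2.2.1 Proof of Theorem 4

Let $N=Ln$. For an $n$-set $S$, define
$$\operatorname{dev}_S(f)=\frac12\Big|\frac1n\sum_{i\in S}f_i-\frac1N\sum_{i=1}^Nf_i\Big|.$$
Call $S$ *bad* if it is $k$-balanced and $\operatorname{dev}_S(f)>t+6Lt^2$ for some $f\in F$. We claim that, for every $T$, at most a fraction $\eta$ of the $n$-sets are bad.

This is clear if less than a fraction $\eta$ are $k$-balanced. Otherwise take $F_0$ and $\rho$ from Lemma 4, and note that $\rho\le6t^2$. Negating $f$ does not change $\operatorname{dev}_S(f)$, and flipping one coordinate changes it by at most $1/n$. Hence
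$$\max_{f\in F}\operatorname{dev}_S(f)\le\max_{f\in F_0}\operatorname{dev}_S(f)+6Lt^2.$$
By Lemma 1, the maximum on the right exceeds $t$ with probability at most $\frac{2B}\eta\cdot2e^{-2nt^2}=\eta$. This proves the claim. By exchangeability, $\{1,\dots,n\}$ is bad with probability at most $\eta$.

Now fix $D$ in the event of the theorem, and fix an $h$ which witnesses it. Let $e'(h)$ be its error on the ghost points, of which there are at least $3n$. The variance of $e'(h)$ is at most $1/(12n)$. By Chebyshev's inequality, $|e'(h)-e_{\rm out}(h)|\le1/\sqrt{6n}$ with probability at least $\frac12$. When this happens, the vector $f$ of $h$ satisfies
$$\operatorname{dev}_{\{1,\dots,n\}}(f)=\frac{L-1}L\,|e_{\rm in}(h)-e'(h)|>t+6Lt^2,$$
so $\{1,\dots,n\}$ is bad. The event therefore has probability at most $2\eta$. ∎

#### 2.2.2 Proof of Theorem 1

For $k\in\{0,\dots,n\}$ put
$$\mu=\frac kn,\qquad\tau=\frac1n\ln\frac2\delta,\qquad\gamma=\mu+\tau,\qquad a=\sqrt{\frac\mu2\ln\frac1\mu}.$$
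We show that
$$\mathbb P\big[D\text{ is }k\text{-balanced and }\Gamma>a+47\sqrt\gamma\,\big]\le\tfrac12\delta e^{-k}.\tag{1}$$
This suffices, because the right sides sum to less than $\delta$, and every $n\mathcal P^{\boldsymbol\pi}$ lies in $\{0,\dots,n\}$.

If $\gamma>e^{-4}$, the event in (1) is empty. Otherwise apply Theorem 4 with $L=\lceil\ln(1/\gamma)\rceil\ge4$ and $\eta=\frac14\delta e^{-k}$. Since $\ln B\le k\ln(eL/\mu)$,
$$t^2\le a^2+\tfrac12(3+\ln L)\mu+3\tau.\tag{2}$$

We use (2) twice. First, $2a\sqrt\mu\ge\mu\sqrt{2(L-1)}\ge\frac12(3+\ln L)\mu$, so
$$t\le a+\sqrt\mu+\sqrt{3\tau}\le a+2\sqrt\gamma.$$
Second, $a^2\le\frac12\gamma\ln(1/\gamma)\le\frac12L\gamma$, so $t^2\le\frac32L\gamma$. We also have $L^2\sqrt\gamma\le L^2e^{-(L-1)/2}\le16e^{-3/2}$. It follows that
$$\frac t{L-1}\le\sqrt\gamma,\qquad\frac{6L^2t^2}{L-1}\le12L^2\gamma\le43\sqrt\gamma.$$
Finally, $1/\sqrt{6n}\le\sqrt\gamma$. The threshold in Theorem 4 is thus at most $a+47\sqrt\gamma$, which proves (1). ∎

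**Commentary.** (i) The proof exchanges points between arbitrary positions of $T$. Swapping each point only with its own ghost cannot be enough, since that would also apply to the duplicated inputs of Section 1. (ii) The long ghost sample is needed only for the sharp constant. A ghost sample of size $n$ already gives a Sauer-type lemma in which $n\mathcal M$ plays the part of the VC-dimension, along with a fast rate.

**Corollary 1** *Each of the following holds with probability at least $1-\delta$.*

*(a) $\mathcal H$ implements at most $\frac{(2n+1)^2}\delta\big(\frac{2e}{\mathcal M}\big)^{n\mathcal M}$ dichotomies on $\mathbf x_1,\dots,\mathbf x_n$.*

*(b) Every $h$ with $e_{\rm in}(h)=0$ has $e_{\rm out}(h)=O\big(\mathcal M\ln\frac{2e}{\mathcal M}+\frac1n\ln\frac{2n}\delta\big)$.*

**Proof:** Take $N=2n$, fix $k$, and let $\alpha$ be the fraction of $n$-sets which are $k$-balanced. If $S$ is uniform over all $2^N$ subsets, then $\Sigma$ is the identity and $\mathbb P[|S|=n]\ge1/(2n+1)$. Lemma 2 with $F_0=F$ gives $\alpha|F|\le(2n+1)B$.

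(a) By exchangeability, $\mathbb E[|F|\cdot\mathbf 1\{D\text{ is }k\text{-balanced}\}]\le(2n+1)B$. Apply Markov's inequality and a union bound over $k$.

(b) Let $j$ be an integer. A hypothesis with $e_{\rm out}\ge j/n$ makes at least $j$ ghost errors with probability at least $\frac12$. A random $n$-set misses $j$ given points with probability at most $2^{-j}$. So the probability that $D$ is $k$-balanced and some such hypothesis has $e_{\rm in}=0$ is at most
$$2\,\mathbb E\min(\alpha,|F|2^{-j})\le2\sqrt{(2n+1)B2^{-j}}.$$
Take $j=\lceil\log_2(4(2n+1)^3B/\delta^2)\rceil$ and sum over $k$. ∎

### 2.3 The Bound Is Sharp

We now prove Theorem 2. Both of our lower bounds place many copies of a small problem side by side.

A *block* consists of an input distribution, a finite set $\mathcal H_0$ of $[-1,1]$-valued hypotheses, and a number $m\ge1$. Draw a Poisson($m$) number of inputs, give them independent fair labels, and define
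$$b=\mathbb E\min_{\mathbf s}\frac12\Big(\max_{h\in\mathcal H_0}\sum_is_ih(\mathbf x_i)-\min_{h\in\mathcal H_0}\sum_is_ih(\mathbf x_i)\Big),\qquad v=\mathbb E\max_{h\in\mathcal H_0}\sum_iy_ih(\mathbf x_i).$$
Here $\mathbf s$ ranges over all sign vectors. We call the quantity being minimized the *half-range*.

**Lemma 5** *For every block there are finite $\mathcal H_n$ and distributions $p_n$ such that, with probability tending to $1$,*
$$\mathcal M\le\frac bm+o(1),\qquad e_{\rm out}(g)-e_{\rm in}(g)\ge\frac v{2m}-o(1).$$
*If $\mathcal H_0$ is $\pm1$-valued, so is $\mathcal H_n$.*

**Proof:** Take $q=\lceil n/m\rceil$ disjoint copies of the input space. An input comes from a uniformly chosen copy, and its label is an independent fair coin. A hypothesis uses any member of $\mathcal H_0$ on each copy. Every hypothesis has $e_{\rm out}=\frac12$.

The number $n_l$ of points in copy $l$ converges in law to Poisson($m$) and has bounded second moment. The quantities averaged in $b$ and $v$ are at most $n_l$ in absolute value, so their means on one copy tend to $b$ and $v$. In particular, $\mathbb E[e_{\rm out}(g)-e_{\rm in}(g)]\to v/(2m)$.

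On copy $l$, choose signs with the least half-range $R_l$. The signed sums then lie in $[c_l-R_l,c_l+R_l]$ for some $|c_l|\le n_l$. Multiply all the signs of copy $l$ by an independent fair sign $\epsilon_l$. The resulting vector $\mathbf s$ satisfies
$$\sup_{h\in\mathcal H_n}\Big|\sum_is_ih(\mathbf x_i)\Big|\le\sum_lR_l+\Big|\sum_l\epsilon_lc_l\Big|.$$
Each of $\sum_l\epsilon_lc_l$, $\sum_is_i$ and $\sum_iy_i$ has second moment $O(n)$. Flipping $\frac12|\sum_is_i-\sum_iy_i|$ suitable entries turns $\mathbf s$ into a permutation of $\mathbf y$, and each flip costs at most $2$. Thus $\mathbb E\mathcal M\le b/m+o(1)$.

Replacing one data point changes $\mathcal M$ by at most $4/n$, and $e_{\rm in}(g)$ by at most $1/n$. By the bounded differences inequality (McDiarmid, 1989), both are within $n^{-1/4}$ of their means with probability tending to $1$. ∎

We need a block with nearly $m$ uncorrelated hypotheses whose half-range is nevertheless about $1$. We use Walsh functions, together with rare auxiliary inputs which absorb any imbalance, much as carries do in binary addition.

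Fix $\ell$. An input is a triple $x=(t,\mathbf u,\sigma)$, with *level* $t\in\{0,\dots,\ell\}$, $\mathbf u\in\mathbb F_2^\ell$ and $\sigma\in\mathbb F_2$. Associate with it the set
$$A_x=\{\mathbf j\in\mathbb F_2^\ell:\ u_1j_1+\dots+u_tj_t=\sigma,\ \text{ and }j_i=u_i\text{ for all }i>t\}.$$
For each $\mathbf j\in\mathbb F_2^\ell$ there is one hypothesis, $h_{\mathbf j}(x)=2\cdot\mathbf 1_{A_x}(\mathbf j)-1$.

**Lemma 6** *If a sample contains every input of level less than $\ell$, then some choice of signs has half-range at most $1$.*

**Proof:** For $t\ge1$, splitting on the value $z$ of $j_t$ gives the disjoint union
$$A_{(t,\mathbf u,\sigma)}=\bigsqcup_{z\in\mathbb F_2}A_{(t-1,\ \mathbf u^{t\to z},\ \sigma+u_tz)},$$
where $\mathbf u^{t\to z}$ is $\mathbf u$ with coordinate $t$ set to $z$. Call $(t,\mathbf u,\sigma)$ a *parent* of the two inputs on the right. Every input of level less than $\ell$ has exactly two parents, one for each value of $u_t$. At level $0$, $A_{(0,\mathbf u,0)}=\{\mathbf u\}$ and $A_{(0,\mathbf u,1)}=\emptyset$.

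Let $n_x$ be the number of occurrences of $x$. Working down from level $\ell$, define a carry $c_x$ and a remainder $r_x=(n_x+c_x)\bmod2$. The carry is $0$ at level $\ell$, and otherwise it is the sum of the remainders of the two parents.

Put $w_x=r_x-c_x$. Then $w_x\equiv n_x\pmod2$ and $|w_x|\le2$. Moreover $|w_x|\le n_x$. At level $\ell$ this holds because $w_x=n_x\bmod2$, and at the other levels it follows from parity and $n_x\ge1$. We can therefore give the occurrences of $x$ signs which sum to $w_x$.

Let $U_t$ be the sum of $r_x\mathbf 1_{A_x}$ over level $t$, and let $U_{\ell+1}=0$. By the splitting identity, the sum of $c_x\mathbf 1_{A_x}$ over level $t$ is $U_{t+1}$. Hence
$$\sum_xw_x\mathbf 1_{A_x}=\sum_{t=0}^\ell(U_t-U_{t+1})=U_0,$$
which takes only the values $0$ and $1$. The signed sum for $h_{\mathbf j}$ is $2U_0(\mathbf j)-\sum_xw_x$, so the half-range is at most $1$. ∎

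Given a small $\mu$, let $\ell$ be the largest integer with $8\ell^32^\ell\le1/\mu$, and let $m=(1+2/\ell)/\mu$. Choose level $\ell$ with probability $1-1/\ell$ and each other level with probability $1/\ell^2$. Choose $(\mathbf u,\sigma)$ uniformly.

*Bounding $b$.* Each of the $\ell2^{\ell+1}$ inputs below level $\ell$ occurs a Poisson number of times, with mean at least $4\ell$. If one of them is missing, take signs which sum to $n_x\bmod2$ on each $x$. The half-range is then at most the number of possible inputs, $(\ell+1)2^{\ell+1}$. By Lemma 6,
$$b\le1+\ell(\ell+1)4^{\ell+1}e^{-4\ell}\le1+1/\ell,$$
so $b/m<\mu$.

*Bounding $v$.* Let $K$ be the number of sample points of level $\ell$, and let $T_{\mathbf j}$ be the sum of $y_ih_{\mathbf j}(\mathbf x_i)$ over these points. Averaging over the other labels, Jensen's inequality gives $v\ge\mathbb E\max_{\mathbf j}T_{\mathbf j}$. At level $\ell$ we have $h_{\mathbf j}=(-1)^{\mathbf u\cdot\mathbf j+\sigma}$. So, given $K$, the $T_{\mathbf j}$ are pairwise independent sums of $K$ fair signs.

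By Chebyshev's inequality, $K\ge m(1-2/\ell)$ with probability at least $1-1/\ell$. Fix such a $K$, and put $z=\sqrt{2\ell\ln2}-1$. As $\ell\to\infty$ we have $z=o(K^{1/6})$, and in this range
$$\mathbb P[T_{\mathbf j}\ge z\sqrt K]\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}$$
(Feller, 1968, Section VII.6). Since $2^\ell e^{-z^2/2}=e^{z+1/2}$, the number of $\mathbf j$ with $T_{\mathbf j}\ge z\sqrt K$ has mean at least $\ell$ when $\ell$ is large. By pairwise independence its variance is at most its mean, so it is zero with probability at most $1/\ell$. Therefore
$$\mathbb E\big[\max_{\mathbf j}T_{\mathbf j}\,\big|\,K\big]\ge(1-1/\ell)z\sqrt K-\mathbb E\big[|T_{\mathbf 0}|\,\big|\,K\big]\ge(z-2)\sqrt K.$$
For the other values of $K$, this conditional mean is nonnegative. Hence $v\ge(z-O(1))\sqrt m$.

Our choice of $\ell$ gives $\ell\ln2=\ln(1/\mu)-O(\ln\ell)$, so $z=\sqrt{2\ln(1/\mu)}-O(1)$. Thus
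$$\frac v{2m}\ge\sqrt{\frac\mu2\ln\frac1\mu}-O(\sqrt\mu),$$
and Lemma 5 gives Theorem 2. ∎

### 2.4 Real Valued Hypotheses

We now prove Theorem 3. A volume count takes the place of the dimension count. Let $\boldsymbol\xi$ be a standard Gaussian vector in $\mathbb R^N$.

**Lemma 7 (Latała and Oleszkiewicz (2005), Theorem 2)** *Let $W\subseteq\mathbb R^N$ be convex and symmetric, with inradius $\varrho$ and $\mathbb P[\boldsymbol\xi\in W]\le\frac12$. For $0\le s\le1$, $\mathbb P[\boldsymbol\xi\in sW]\le(2s)^{\varrho^2/4}\,\mathbb P[\boldsymbol\xi\in W]$.*

For $F\subseteq[-1,1]^N$, define the seminorm $\|\mathbf w\|_F=\sup_{f\in F}|\sum_iw_if_i|$. It satisfies $\|\mathbf w\|_F\le\|\mathbf w\|_1\le\sqrt N\|\mathbf w\|_2$.

**Lemma 8** *Let $m\ge1$ be an integer and let $\beta>0$. If at least $\beta2^N$ subsets are $2^{-m-1}N$-balanced, then*
$$\frac1N\mathbb E\|\boldsymbol\xi\|_F\le\sqrt{\frac{17}m+\frac{12}N\ln\frac1\beta}+\frac1{\sqrt N}.$$

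**Proof:** For each balanced set, choose one vector in $\{0,\pm1\}^N$ with exactly that support and with seminorm at most $2^{-m-1}N$. Call the collection $Z$, and consider the points
$$\mathbf w=\sum_{j=1}^m2^{-j}\mathbf z^j,\qquad\mathbf z^1,\dots,\mathbf z^m\in Z.$$
Different sequences give different points. Indeed, $2^m\mathbf w\bmod2$ reveals the support of $\mathbf z^m$, and hence $\mathbf z^m$ itself. We can subtract that term and repeat.

These $|Z|^m$ points lie in $2^{-m}\mathbb Z^N$ and have seminorm at most $2^{-m-1}N$. The open cubes of side $2^{-m}$ centered at them are disjoint, lie in $[-1,1]^N$, and have total volume at least $\beta^m$. The seminorm is at most $2^{-m}N$ on each cube. So
$$\mathbb P\big[\|\boldsymbol\xi\|_F\le2^{-m}N\big]\ge\beta^m(2\pi e)^{-N/2}.\tag{3}$$

Let $\theta N$ be the median of $\|\boldsymbol\xi\|_F$. If $\theta<2^{1-m/2}$, then $\theta^2\le2/m$. Otherwise let $W=\{\mathbf w:\|\mathbf w\|_F\le\theta N\}$, which has Gaussian measure $\frac12$ and inradius at least $\theta\sqrt N$. Take $s=2^{-m}/\theta$, so that $2s\le2^{-m/2}$. By Lemma 7, the left side of (3) is at most $2^{-m\theta^2N/8}$. Taking logarithms,
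$$\theta^2\le\frac8{\ln2}\Big(\frac{\ln(2\pi e)}{2m}+\frac1N\ln\frac1\beta\Big)\le\frac{17}m+\frac{12}N\ln\frac1\beta.$$

Finally, $\|\cdot\|_F$ is $\sqrt N$-Lipschitz, so $\|\boldsymbol\xi\|_F$ has variance at most $N$ by the Gaussian Poincaré inequality. Its mean is therefore within $\sqrt N$ of its median. ∎

To prove part (a), take $N=2n$ and define $F$ as in Section 2.2. For $m=1,\dots,n$, let $\alpha_m$ be the fraction of $n$-sets which are $2^{-m}n$-balanced. By exchangeability,
$$\mathbb P\big[\mathcal M\le2^{-m}\text{ and }\alpha_m<\tfrac\delta{2n}\big]\le\mathbb E\big[\alpha_m\mathbf 1\{\alpha_m<\tfrac\delta{2n}\}\big]\le\tfrac\delta{2n}.$$
With probability at least $1-\delta/2$, none of these $n$ events occurs. The claim is trivial when $\mathcal M>\frac12$. Otherwise, Lemma 8 then applies with
$$m=\min\big(n,\lfloor\log_2(1/\mathcal M)\rfloor\big),\qquad\beta=\frac\delta{2n(2n+1)}.$$

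Let $\mathcal R=\mathbb E_{\mathbf r}\sup_h|\frac1n\sum_{i=1}^nr_ih(\mathbf x_i)|$ be the Rademacher complexity of $D$, where $\mathbf r\in\{\pm1\}^N$ is uniform. Two applications of Jensen's inequality give
$$n\mathcal R\le\mathbb E\|\mathbf r\|_F\le\sqrt{\pi/2}\;\mathbb E\|\boldsymbol\xi\|_F.$$
Symmetrization gives $\mathbb E\Gamma\le\mathbb E\mathcal R$, and one data point changes $\Gamma-\mathcal R$ by at most $3/n$. This yields the standard bound $\Gamma\le\mathcal R+3\sqrt{\frac1{2n}\ln\frac2\delta}$ with probability at least $1-\delta/2$ (see Bartlett and Mendelson, 2002). Combining these estimates proves (a).

Part (b) rests on the fact that real numbers can be balanced with exponential accuracy.

**Lemma 9** *If $x_1,\dots,x_K$ are independent and uniform on $[0,1]$, then $\mathbb E\min_{\mathbf s}|\sum_is_ix_i|=O(e^{-K/15})$.*

**Proof:** Let $K\ge1$ and $\varepsilon=(3/4)^{K/4}$. The function $\phi(t)=\max(0,1-|t|)$ is the characteristic function of the density $\psi(\omega)=(1-\cos\omega)/(\pi\omega^2)$. For uniformly random signs,
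$$\mathbb E_{\mathbf s}\,\phi\Big(\frac1\varepsilon\sum_is_ix_i\Big)=\int\varepsilon\psi(\varepsilon\omega)\prod_i\cos(\omega x_i)\,d\omega.$$
The integrand is nonnegative for $|\omega|\le1$. For $|\omega|\le K^{-1/2}$, the product is at least $\frac12$ and $\psi(\varepsilon\omega)\ge\frac17$. So the range $|\omega|\le1$ contributes at least $\varepsilon/(7\sqrt K)$.

For $|\omega|>1$ we have $\mathbb E\cos^2(\omega x_i)=\frac12+\frac{\sin2\omega}{4\omega}\le\frac34$. The contribution of this range therefore has mean absolute value at most $(3/4)^{K/2}=\varepsilon^2$.

By Markov's inequality, the integral is positive except with probability at most $7\sqrt K\varepsilon$. When it is positive, the minimum is less than $\varepsilon$. Greedy signs show that the minimum never exceeds $1$. Its mean is thus at most $(1+7\sqrt K)\varepsilon=O(e^{-K/15})$. ∎

Take the block with $x$ uniform on $[0,1]$, $\mathcal H_0=\{x\mapsto x,\ x\mapsto-x\}$ and $m=32\ln(1/\mu)$. Averaging Lemma 9 over $K\sim\text{Poisson}(m)$ gives $b=O(e^{-m/16})=O(\mu^2)$, so $b/m<\mu$ for small $\mu$. By Jensen's inequality,
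$$v=\mathbb E\Big|\sum_iy_ix_i\Big|\ge\frac12\mathbb E\Big|\sum_iy_i\Big|=\Omega(\sqrt m).$$
Thus $v/(2m)=\Omega(1/\sqrt{\ln(1/\mu)})$, and Lemma 5 gives (b). ∎

## Footnotes

[1] To avoid questions of measurability we take $\mathcal H$ to be countable. Throughout, $0<\delta<1$, and expressions such as $\mathcal M\ln(1/\mathcal M)$ and $(eN/k)^k$ are extended to $0$ by continuity.
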